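\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\un}{\underline{n}}

\title{Protecting the correctly modeled arms in fully heterogeneous weakly-coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully heterogeneous weakly-coupled Markov decision process (WCMDP) is specified by $N$ separate models, one per arm, and some of them may be wrong. We ask how much the correctly modeled arms must lose when an unknown set of other arms, of any size, is misspecified, correlated or adversarial. Under every memoryless policy, including the ID policy, this loss can be linear in the number of such arms. We give an efficiently computable variant of the ID policy under which \emph{every} set of arms that follows its models loses $O(\sqrt N)$ total reward per step against its part of the LP bound, whatever the other arms do. If every arm's share of the budgets is bounded below, then periodically reassigning the IDs gives more: the \emph{sum of the squared losses} over any such set $G$ is $O(1)$, so $G$ loses $O(\sqrt{|G|})$. Both orders are optimal, and the second is impossible without a condition on the shares.
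\end{abstract}

\tableofcontents

\section{Introduction}

A weakly-coupled Markov decision process (WCMDP) consists of $N$ small MDPs, called \emph{arms}, that compete for common budgets at every time step. Zhang, Hong and Wang \cite{ZHW} treated the \emph{fully heterogeneous} case, in which each arm has its own model. Their \emph{ID policy with reassignment} puts the arms in a suitable fixed order and serves them in that order until a budget runs out. Its long-run average reward is within $O(1/\sqrt N)$ per arm of a linear programming (LP) upper bound, that is, within $O(\sqrt N)$ in total.

Full heterogeneity makes it likely that the model is right for some arms and wrong for others. Each patient's dynamics are fitted separately, each advertiser reports its own state, and a group of machines may share a cause of failure that nobody recorded. Remark~1 of \cite{ZHW} handles a \emph{known} set of troublesome arms, those that mix slowly, by giving them the last IDs. We consider the case where the troublesome arms are unknown and their behavior is arbitrary. Their own rewards cannot be guaranteed, but they also draw on the common budgets. So we ask:
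\begin{quote}
\emph{Can the correctly modeled arms keep their $O(\sqrt N)$ guarantee when the decision-maker does not know which arms they are, and all the other arms are adversarial?}
\end{quote}

\paragraph{Our contribution.}
The answer is yes. Call a set $G$ of arms \emph{faithful} if its members make independent transitions according to their models. The other arms may be a large majority. They may observe everything, react to the policy, and copy the transitions of $G$ as these happen. We prove the following.
\begin{itemize}
\item Under the assumptions of \cite{ZHW}, one efficiently computable policy limits the total loss of every faithful set to $O(\sqrt N)$ (Theorem~\ref{thm:general}). The bound does not depend on the number of other arms. The case $G=[N]$ gives the optimality gap of \cite{ZHW}.
\item Suppose that each arm's share of each budget is bounded below. Then the ID policy with a new reassignment rule keeps the sum of the squared losses over every faithful set below a constant (Theorem~\ref{thm:sort}). Thus $G$ loses $O(\sqrt{|G|})$, which is the bound that \cite{ZHW} gives when $G$ runs alone on its own share.
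\item Memory is necessary: under any memoryless policy, $B\le N/2$ correlated arms can cost the rest $\Omega(B)$. The orders in both theorems are optimal, and the share condition cannot be dropped (Propositions~\ref{prop:memory}--\ref{prop:share}).
\end{itemize}

\paragraph{Technical novelty.}
The faithful set cannot in general be identified. Every arm may follow its own model exactly, and many disjoint sets may be faithful while their union is not. Our policies therefore do not classify arms. They charge each overload to an interval of IDs, by a rule with two properties. On every sample path, the charges to each prefix of the order pay for the service denied to that prefix. At the same time, the charges to a faithful set are small, although the adversary influences both the times and the intervals. The first property is deterministic and replaces the focus-set drift analysis of \cite{HXCW,ZHW}. The second is proved with the projections introduced in \cite{ZHW}.

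\paragraph{Related work.}
The ID policy was introduced for homogeneous restless bandits by Hong, Xie, Chen and Wang \cite{HXCW}. After \cite{ZHW}, Narasimha and Gast \cite{NG} analyzed model predictive control for heterogeneous arms. Wu et al.\ \cite{WZWX} bounded the sample complexity of the ID policy built from estimated models, and Hong et al.\ \cite{HZXCW} obtained an $O(1/N)$ gap for homogeneous WCMDPs under further conditions. In all of these results, every arm is an MDP and the transitions are independent. Killian et al.\ \cite{KXBT} study restless bandits with uncertain parameters, and Sun and Wang \cite{SW} study cooperative teams with hidden Byzantine members. Both consider the reward of the whole system. We know of no earlier WCMDP guarantee for an unknown subset of the arms.

The guarantees closest in spirit come from repeated allocation without money. There an agent can secure a fraction of its ideal utility whatever the others do \cite{GBI,LBFT}, with recent extensions to dynamic types \cite{Cso} and queued jobs \cite{LOFBT}. Those guarantees are for individual agents with private information. In our setting the states are public and can be copied, so a single arm can be forced to lose a constant. We determine how the loss scales for groups.

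We borrow several ideas. Serving the largest debt first is due to Hou, Borkar and Kumar \cite{HBK} and was used for capacity pooling in \cite{ZZCT}. Its analysis, like our two quadratic potential arguments, follows Blackwell \cite{Bla}. In those works the service targets are given in advance, whereas ours are generated by the charges. Charging participants for their demand during shortages is related to dual core allocations in newsvendor games \cite{CZ}. Protecting an unknown and possibly small good subset is also the aim of learning from untrusted data \cite{CSV}.

\paragraph{General notation.}
We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$, taken coordinatewise for vectors. The norm $\|\cdot\|$ without a subscript is Euclidean.

\section{Problem setup}

Arm $i\in[N]$ has a finite state space $\mathbb S$, a finite action space $\mathbb A$, a \emph{nominal} kernel $\PP_i(s'\mid s,a)$, a reward $r_i(s,a)$, and costs $c_{k,i}(s,a)$ for $k\in[K]$. We scale rewards and costs to lie in $[0,1]$. Action $0$ has no cost. A policy observes the states $S_{i,t}$ and must choose actions $A_{i,t}$ with
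\[
\sum_{i\in[N]}c_{k,i}(S_{i,t},A_{i,t})\le\alpha_kN\qquad\text{for all }k,t.
\]
Here $\alpha_k\in(0,1]$, and we put $\alpha=\min_k\alpha_k$.

\paragraph{LP relaxation and shares.}
The LP maximizes $\sum_{i,s,a}y_i(s,a)r_i(s,a)$ over probability distributions $y_i$ on $\mathbb S\times\mathbb A$, subject to
\[
\sum_{i,s,a}y_i(s,a)c_{k,i}(s,a)\le\alpha_kN\quad\forall k,
\qquad
\sum_{s,a}y_i(s,a)\PP_i(s'\mid s,a)=\sum_ay_i(s',a)\quad\forall i,s'.
\]
In the nominal model, its value is at least the long-run total reward per step of any policy \cite[Lemma~1]{ZHW}. Fix an optimal solution $y^*$ and put
\[
R_i^*=\sum_{s,a}y_i^*(s,a)r_i(s,a),\qquad
C_{k,i}^*=\sum_{s,a}y_i^*(s,a)c_{k,i}(s,a),\qquad
\mu_i^*(s)=\sum_ay_i^*(s,a).
\]
The optimal single-armed policy is $\bar\pi_i^*(a\mid s)=y_i^*(s,a)/\mu_i^*(s)$, taken to be uniform where $\mu_i^*(s)=0$. Let $P_i$ be the transition matrix that it induces under $\PP_i$.

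The \emph{share} of arm $i$ is its planned cost plus an equal part of the unused budget:
\[
b_{k,i}=C_{k,i}^*+\alpha_k-\frac1N\sum_{j\in[N]}C_{k,j}^*,\qquad b_k(G)=\sum_{i\in G}b_{k,i}.
\]
Thus $C_{k,i}^*\le b_{k,i}\le2$ and $b_k([N])=\alpha_kN$.

\paragraph{Environments and faithful sets.}
Let $\cF_t$ be the history through the actions at time $t$, including all random draws that the policy has made so far. An \emph{environment} specifies an arbitrary initial law and, for each $t$, an arbitrary conditional law of $(S_{i,t+1})_{i\in[N]}$ given $\cF_t$. A fixed set $G\subseteq[N]$ is \emph{faithful} if
\[
\Pr\big(S_{i,t+1}=s_i\ \forall i\in G\mid\cF_t\big)=\prod_{i\in G}\PP_i(s_i\mid S_{i,t},A_{i,t})
\qquad\text{for all }t\text{ and }(s_i)_{i\in G}.
\]
This restricts only the marginal law on $G$. The other arms may choose their next states after seeing those of $G$. Costs are still given by $c_{k,i}$ at the observed states, so the budgets can be enforced. The policy is given the nominal models and is told nothing about the environment or about $G$.

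\paragraph{Loss.}
The losses of an arm and of a set are
\[
L_i(T)=R_i^*-\frac1T\sum_{t=0}^{T-1}\E\,r_i(S_{i,t},A_{i,t}),\qquad
L(G)=\limsup_{T\to\infty}\sum_{i\in G}L_i(T).
\]
The benchmark $\sum_{i\in G}R_i^*$ is the LP value of the WCMDP formed by $G$ alone with budgets $b_k(G)$. Indeed, $(y_i^*)_{i\in G}$ is feasible for that LP, and a better solution could be combined with $(y_i^*)_{i\notin G}$ to improve on $y^*$. Hence $L(G)$ bounds what a faithful set could gain by leaving with its share and being controlled optimally.

\section{ID policies with reassignment and suspension}

Both of our policies run the ID policy in epochs of fixed length. Between epochs, one changes the order of the arms, and the other changes a set of suspended arms.

\paragraph{Spread orders.}
For $\eta\in(0,1]$, an order of the arms is \emph{$\eta$-spread} if, for all $k$ and $m\le N$, the last $m$ arms have total type-$k$ share at least $\eta m-1$. If all shares are at least $\beta$, then every order is $\beta$-spread.

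In general, a simple version of the ID reassignment of \cite{ZHW} gives an $\alpha^2/(8K)$-spread order. Since $b_{k,i}\le 2$, for each $k$ at least $\alpha N/4$ arms have $b_{k,i}\ge\alpha/2$. Fill the last $\lceil\alpha N/4\rceil$ positions backwards, cycling through $k\in[K]$ and each time taking an unused arm with $b_{k,i}\ge\alpha/2$. Fill the other positions arbitrarily. The last $m$ arms then have type-$k$ share at least $\frac\alpha2\big(\frac{\alpha m}{4K}-1\big)$.

\paragraph{Parameters.}
Let $\tau$ be the mixing time bound in Assumption~\ref{ass:mix} below. Given $\eta$, let $H$ be the least positive integer with $1440K\tau He^{-H/\tau}\le\eta^2$, so that $H=O(\tau\log(2K\tau/\eta))$. Set
\[
\Lambda=\frac{9H}{\eta},\qquad \Gamma=\frac{4\Lambda}{\eta},\qquad \delta=\frac1{4K\Gamma},\qquad
h=\Big\lceil\frac{12}\eta\Big\rceil,\qquad D=\lceil\Lambda N\rceil .
\]
Then $10\tau e^{-H/\tau}\le\delta$ and $h+1\le\Gamma$.

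\paragraph{One epoch.}
An epoch starts with an $\eta$-spread order and a set $U$ of \emph{suspended} arms, and it lasts for steps $t=0,\dots,D-1$. Within an epoch we label the arms by their positions. At each step we independently sample \emph{ideal actions} $\widehat A_{i,t}\sim\bar\pi_i^*(\cdot\mid S_{i,t})$. The \emph{request} and the \emph{excess} of arm $i$ are
\[
d_{k,i,t}=c_{k,i}(S_{i,t},\widehat A_{i,t})\one\{i\notin U\},\qquad
\xi_{k,i,t}=d_{k,i,t}-C_{k,i}^*\one\{i\notin U\}.
\]
Let $n_t$ be the largest $n\in\{0,\dots,N\}$ with $\sum_{i\le n}d_{k,i,t}\le\alpha_kN$ for all $k$. The arms in $[n_t]\setminus U$ take their ideal actions and all others take action $0$, so the budgets always hold. We say that the last $m_t=N-n_t$ arms are \emph{cut}. By convention, $n_t=0$ and $m_t=N$ for $t<0$.

\paragraph{Charges.}
Let $\un_t=\min\{n_{t-H},\dots,n_t\}$, so that $[\un_t]$ consists of the arms that have not been cut recently. A step $t\ge0$ is \emph{critical} if
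\[
m_t\ge 12/\eta\qquad\text{and}\qquad n_t-\un_t\le\eta m_t/8 .
\]
At a critical step, let $k_t$ be the first budget exceeded by the requests of $[n_t+1]$. Let $n_t^\circ$ be the first minimizer of $\sum_{i\le n}\xi_{k_t,i,t}$ over $0\le n\le\un_t$. Let $\cT_k$ be the set of critical steps with $k_t=k$. The epoch returns
\[
\zeta_i=\frac1D\sum_{t=-1}^{D-1}\one\{i>n_t\},\qquad
q_k=\frac{|\cT_k|}{D},\qquad
g_{k,i}=\frac1D\sum_{t\in\cT_k}\one\{n_t^\circ<i\le\un_t\}\,\xi_{k,i,t},
\]
together with the allowance $f_i=\one\{i=1\}+\one\{i>N-h\}$. We call $\zeta_i$ the \emph{cut frequency} of arm $i$ and $g_{k,i}$ its \emph{charge}. Charges may be negative. Note that $0\le\zeta_i,f_i\le2$, that $\sum_kq_k\le1$, and that $\sum_k|g_{k,i}|\le1$.

\paragraph{Constructing the policies.}
Algorithm~\ref{alg:susp} applies to all instances. It raises an arm's probability of suspension when the arm's charges are large compared with its share. Algorithm~\ref{alg:sort} applies when the shares are bounded below. It records as a debt the cuts that an arm's charges do not justify, and it gives the first IDs to the largest debts. The variables $z_{k,i}$ and $Q_i$ stay with the arms when the order changes. Apart from solving the LP, sampling, and one sort per epoch, both policies take $O(NK+H)$ operations per step.

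\begin{algorithm}[ht]
\caption{ID policy with suspension}\label{alg:susp}
\begin{algorithmic}[1]
\STATE Set $\eta=\alpha^2/(8K)$ and fix an $\eta$-spread order
\STATE Set $\epsilon=N^{-1/2}$, $\sigma=\epsilon^5/2$, $w_{k,i}=b_{k,i}+\epsilon$, and $z_{k,i}\gets0$
\FOR{each epoch}
\STATE Put each arm $i$ in $U$ independently with probability $p_i=\min\{1,\sum_kz_{k,i}\}$, and run the epoch
\STATE $x_{k,i}\gets \dfrac{2}{w_{k,i}}\big(g_{k,i}-2\delta\zeta_i-\epsilon\big)-(q_k+\epsilon)z_{k,i}$ for all $k,i$
\STATE $z_{k,i}\gets(z_{k,i}+\sigma x_{k,i})^+$ for all $k,i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{ID policy with reassignment by debt (all shares at least $\beta$)}\label{alg:sort}
\begin{algorithmic}[1]
\STATE Set $\eta=\beta$ and $Q_i\gets0$ for all $i$
\FOR{each epoch}
\STATE Order the arms by nonincreasing $Q_i$, and run the epoch with $U=\emptyset$
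\STATE $\Delta_i\gets\zeta_i-f_i-\Gamma\sum_kg_{k,i}$ and $Q_i\gets(Q_i+\Delta_i)^+$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results and technical overview}

We use the mixing assumption of \cite{ZHW}. It concerns only the nominal models, and our proofs need it only for the arms in $G$.

\begin{assumption}\label{ass:mix}
There is an integer $\tau\ge1$ such that $\|P_i^\tau(s,\cdot)-\mu_i^*\|_1\le1/e$ for all $i$ and $s$.
\end{assumption}

The two main theorems are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:mix} holds, and run Algorithm~\ref{alg:susp}. In every environment, for every faithful set $G$ and every $T\ge N^3D$,
\[
\sum_{i\in G}|L_i(T)|\le C_1\sqrt N,\qquad\text{where }
C_1=O\Big(\frac{K^4\tau^4}{\alpha^4}\log\frac{2K\tau}{\alpha}\Big).
\]
\end{theorem}

In particular, the loss per arm vanishes on every faithful set with $|G|/\sqrt N\to\infty$, even if that set is a vanishing fraction of the system.

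\begin{theorem}\label{thm:sort}
Suppose that Assumption~\ref{ass:mix} holds and that $b_{k,i}\ge\beta>0$ for all $k,i$. Run Algorithm~\ref{alg:sort}. In every environment, for every faithful set $G$ and every $T\ge ND$,
\[
\sum_{i\in G}L_i(T)^2\le C_2^2,\qquad\text{where }
C_2=O\Big(\frac{\sqrt K\tau^3}{\beta^2}\log\frac{2K\tau}{\beta}\Big).
\]
Consequently $L(G)\le C_2\sqrt{|G|}$.
\end{theorem}

The next three results are proved in Appendix~\ref{app:lower}. The first two use the \emph{coin instance}, in which $\mathbb S=\mathbb A=\{0,1\}$, $K=1$, $\alpha=1/2$, $r_i(s,a)=c_{1,i}(s,a)=sa$, and the nominal next state is always uniform. It has $R_i^*=b_{1,i}=1/2$ and $\tau=1$. A policy is \emph{memoryless} if the law of its actions depends only on the time and the current states. Examples are the ID policy with any fixed order, index policies, and model predictive control.

\begin{proposition}[Memory is necessary]\label{prop:memory}
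Consider the coin instance, an integer $1\le B\le N/2$, and any memoryless policy. There is an environment in which every single arm is faithful, and in which some faithful set $G$ of size $N-B$ has $L(G)\ge B/24$.
\end{proposition}

\begin{proposition}[The square root is necessary]\label{prop:sqrt}
Consider the coin instance, and let $n$ divide $N$. There is an environment in which, under every policy, some faithful set $G$ of size $n$ has $L(G)\ge\sqrt n/7$.
\end{proposition}

\begin{proposition}[A share condition is necessary]\label{prop:share}
Let $2n$ divide $N$. There are an instance with three states, $K=1$, $\alpha=1/2$ and $\tau=3$, and an environment, with the following property. Under every policy, either a faithful set of size $N/2$ loses at least $N/(96n)$, or a faithful set of size $n$ loses at least $n/12$.
\end{proposition}

Taking $n$ of order $N^{1/3}$ shows that no policy achieves $O(\sqrt{|G|})$ on general instances. Moreover, let $n<\sqrt N/(96C)$. A policy that limits every faithful set's loss to $C\sqrt N$ must then lose a constant per arm on some faithful set of size $n$. So the threshold $|G|\approx\sqrt N$, below which Theorem~\ref{thm:general} is vacuous, cannot be lowered.

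\begin{remark}
The lower bounds, like the upper bounds, are relative to the LP benchmark. Unlike the policy of \cite{ZHW}, ours take $\tau$ as an input. We have not optimized the constants or the required horizons, which are $O(N^4)$ and $O(N^2)$.
\end{remark}

\subsection*{Technical overview}

\paragraph{Key challenge: cuts make faithful arms look guilty.}
Faithful arms that are cut together leave their stationary laws together, and they may then all request too much. Charging them for this rebound would let the adversary get them cut again. We therefore charge only arms that have not been cut for $H$ steps, and only at critical steps, when the recently cut arms are too few to explain the overload. A discounted running maximum of $m_t$ shows that the critical steps account for all large cuts, up to the factor $\Lambda$.

\paragraph{Why intervals.}
Starting the charged interval at the minimizer $n_t^\circ$ makes the charge to every prefix nonnegative. This gives one inequality for each prefix, which is what serving the largest debt first requires. On the other hand, a sum over an interval is a difference of two partial sums. Doob's inequality along the ID order therefore bounds the charges to a faithful set, with arbitrary fixed weights, however the interval is chosen. Choosing the weights by duality gives the sum-of-squares bound.

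\paragraph{Small shares.}
When some shares are close to zero, the order by debt need not be spread. We then keep the order fixed and use suspension. The fluctuations of a faithful arm with a small share have small variance, and this compensates for the factor $1/w_{k,i}$ in Algorithm~\ref{alg:susp}.

\begin{thebibliography}{99}
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{CZ} X. Chen and J. Zhang. A stochastic programming duality approach to inventory centralization games. \emph{Oper. Res.}, 2009.
\bibitem{Cso} E. Cs\'oka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.
\bibitem{GBI} A. Gorokh, S. Banerjee and K. Iyer. The remarkable robustness of the repeated Fisher market. \emph{EC}, 2021.
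\bibitem{HXCW} Y. Hong, Q. Xie, Y. Chen and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.
\bibitem{HZXCW} Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
\bibitem{HBK} I-H. Hou, V. Borkar and P. R. Kumar. A theory of QoS for wireless. \emph{INFOCOM}, 2009.
\bibitem{KXBT} J. A. Killian, L. Xu, A. Biswas and M. Tambe. Restless and uncertain: Robust policies for restless bandits via deep multi-agent reinforcement learning. \emph{UAI}, 2022.
\bibitem{LBFT} D. X. Lin, S. Banerjee, G. Fikioris and \'E. Tardos. Robust equilibria in shared resource allocation via strengthening Border's theorem. arXiv:2505.11431.
\bibitem{LOFBT} D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee and \'E. Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067.
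\bibitem{NG} D. Narasimha and N. Gast. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.
\bibitem{SW} X. Sun and Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520.
\bibitem{WZWX} T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
\bibitem{ZHW} X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
\bibitem{ZZCT} Y. Zhong, Z. Zheng, M. C. Chou and C.-P. Teo. Resource pooling and allocation policies to deliver differentiated service. \emph{Manage. Sci.}, 2018.
\end{thebibliography}

\appendix

\section{Proofs of main results (Theorems~\ref{thm:general} and~\ref{thm:sort})}\label{app:main}

Both proofs rest on two lemmas about a single epoch, which are proved in Appendices~\ref{app:charge} and~\ref{app:faithful}.

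\begin{lemma}[Charges pay for cuts]\label{lem:charge}
On every sample path of an epoch with an $\eta$-spread order,
\begin{align}
\sum_{i\le n}\zeta_i&\le\sum_{i\le n}\Big(f_i+\Gamma\sum_kg_{k,i}\Big)\qquad\text{for all }n\in[N],\label{eq:prefix}\\
\sum_{i\in[N]}\zeta_i&\le h+1+\Gamma\sum_k\Big(\sum_{i\in[N]}g_{k,i}-\frac{q_kb_k(U)}2\Big).\label{eq:total}
\end{align}
\end{lemma}

Let $\E_0$ denote expectation given the history at the start of the epoch, including the order and $U$.

\begin{lemma}[Faithful arms]\label{lem:faithful}
Suppose that Assumption~\ref{ass:mix} holds and that $G$ is faithful. For $i\in G\setminus U$,
\begin{equation}\label{eq:reward}
\Big|R_i^*-\frac1D\sum_{t=0}^{D-1}\E_0\,r_i(S_{i,t},A_{i,t})\Big|\le11\tau\,\E_0\zeta_i .
\end{equation}
Put $v_{k,i}=\min\{1,\ 2C_{k,i}^*+10\tau\E_0\zeta_i\}$. For every $k$ and all weights $\theta_i\ge0$ determined at the start of the epoch,
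\begin{equation}\label{eq:small}
\E_0\sum_{i\in G}\theta_i(g_{k,i}-\delta\zeta_i)\le20\tau\Big(\E_0[q_k]\sum_{i\in G}\theta_i^2v_{k,i}\Big)^{1/2}.
\end{equation}
\end{lemma}

Let $M=\lfloor T/D\rfloor$ be the number of complete epochs. Let $\bar\zeta_i$ and $\bar u_i$ be the averages over these epochs of $\E\zeta_i$ and $\Pr(i\in U)$, where $i$ now names an arm rather than a position. Rewards lie in $[0,1]$, so \eqref{eq:reward} gives
\begin{equation}\label{eq:loss}
|L_i(T)|\le\bar u_i+11\tau\bar\zeta_i+1/M\qquad\text{for }i\in G .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

If $z_{k,i}\ge1$, then arm $i$ is suspended, so $g_{k,i}=0$ and $x_{k,i}\le0$. Otherwise $z_{k,i}$ grows by at most $2\sigma/\epsilon\le\epsilon$. Hence at all times
\begin{equation}\label{eq:bounded}
z_{k,i}\le 1+\epsilon\le2,\qquad z_{k,i}\le p_i+\epsilon,\qquad |x_{k,i}|\le10/\epsilon .
\end{equation}

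\paragraph{Few arms are cut.}
Let $W_k=\sum_iw_{k,i}z_{k,i}$. By \eqref{eq:bounded} and $b_k([N])\le N$,
\[
W_k\le4N,\qquad W_k\le\sum_ib_{k,i}p_i+3\sqrt N .
\]
In one epoch, $\sum_kW_k$ increases by at least $\sigma\sum_{k,i}w_{k,i}x_{k,i}$. Since $4K\delta=1/\Gamma$,
\[
\sum_{k,i}w_{k,i}x_{k,i}=2\sum_{k,i}g_{k,i}-\frac1\Gamma\sum_i\zeta_i-2K\sqrt N-\sum_k(q_k+\epsilon)W_k .
\]
By \eqref{eq:total} and $h+1\le\Gamma$, the first term is at least $\frac2\Gamma\sum_i\zeta_i-2+\sum_kq_kb_k(U)$. Therefore
\[
\sum_{k,i}w_{k,i}x_{k,i}\ge\frac1\Gamma\sum_i\zeta_i-11K\sqrt N-\sum_k\Big|b_k(U)-\sum_ib_{k,i}p_i\Big| .
\]
The suspensions are independent and $b_{k,i}\le2$, so each absolute value has mean at most $\sqrt N$. Sum over the $M\ge N^3$ epochs and use $0\le\sum_kW_k\le4KN$ to get
\begin{equation}\label{eq:cuts}
\sum_{i\in[N]}\bar\zeta_i\le\Gamma\Big(12K\sqrt N+\frac{4KN}{\sigma M}\Big)\le20K\Gamma\sqrt N .
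\end{equation}

\paragraph{Few faithful arms are suspended.}
Fix $k$, and write $z=(z_{k,i})_{i\in G}$ and $x=(x_{k,i})_{i\in G}$. Put $J=2000\tau^3/(\delta\epsilon)$. Let $\Pi z$ be the Euclidean projection of $z$ onto $\{z'\ge0:\sum_iz_i'\le J\}$, and let $\nu=z-\Pi z$. Since $z\ge0$, we have $(\Pi z)_i=(z_i-\lambda)^+$ for some $\lambda\ge0$, and $\sum_i(\Pi z)_i=J$ if $\lambda>0$. Thus
\[
0\le\nu_i\le\lambda,\qquad\langle\nu,z\rangle=\|\nu\|^2+\lambda J .
\]
Take $\theta_i=\nu_i/w_{k,i}$ and $X=\sum_{i\in G}\theta_i(\epsilon+\E_0\zeta_i)$. Since $w_{k,i}\ge\max\{C_{k,i}^*,\epsilon\}$,
\[
\sum_{i\in G}\theta_i^2v_{k,i}\le\lambda\sum_{i\in G}\theta_i\Big(2+\frac{10\tau\E_0\zeta_i}{\epsilon}\Big)\le\frac{10\tau\lambda}{\epsilon}X .
\]
By \eqref{eq:small} and the inequality $\sqrt{AX}\le\delta X+A/(4\delta)$,
\[
\E_0\sum_{i\in G}\theta_i(g_{k,i}-\delta\zeta_i)
\le\Big(\frac{4000\tau^3\lambda\,\E_0[q_k]}{\epsilon}X\Big)^{1/2}
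\le\delta X+\frac{\lambda J}2\E_0[q_k].
\]
As $\delta\le1$, the definition of $x$ now gives
\[
\E_0\langle\nu,x\rangle\le\lambda J\,\E_0[q_k]-(\E_0[q_k]+\epsilon)(\|\nu\|^2+\lambda J)\le-\epsilon\|\nu\|^2 .
\]
Let $\nu'$ be the value of $\nu$ after the update. Then $\|\nu'\|\le\|(z+\sigma x)^+-\Pi z\|\le\|\nu+\sigma x\|$, so by \eqref{eq:bounded},
\[
\E\|\nu'\|^2\le(1-2\sigma\epsilon)\E\|\nu\|^2+100\sigma^2N/\epsilon^2 .
\]
Initially $\nu=0$. By induction, $\E\|\nu\|^2\le50\sigma N/\epsilon^3=25$ in every epoch. It follows that $\E\sum_{i\in G}z_{k,i}\le J+5\sqrt N$. Summing over $k$ gives $\sum_{i\in G}\bar u_i\le K(J+5\sqrt N)$.

Finally, $J=8000K\Gamma\tau^3\sqrt N$. Together with \eqref{eq:loss} and \eqref{eq:cuts}, this proves the theorem with $C_1=8300K^2\Gamma\tau^3$. The stated order follows from $\Gamma=36H/\eta^2$ and $\eta=\alpha^2/(8K)$. \qed

\subsection{Proof of Theorem~\ref{thm:sort}}

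In a given epoch, label the arms by position, so that $Q_1\ge\dots\ge Q_N\ge Q_{N+1}:=0$. Summation by parts and \eqref{eq:prefix} give
\[
\langle Q,\Delta\rangle=\sum_{n=1}^N(Q_n-Q_{n+1})\sum_{i\le n}\Delta_i\le0 .
\]
Also $|\Delta_i|\le2+\Gamma\le2\Gamma$. Hence $\|Q\|^2$ grows by at most $4\Gamma^2N$ per epoch, and after $M$ epochs $\|Q\|\le2\Gamma\sqrt{NM}$. For each arm, the sum of its $\Delta_i$ over these epochs is at most its final $Q_i$.

Assume $G\ne\emptyset$. Let $Z=(\sum_{i\in G}\bar\zeta_i^2)^{1/2}$, which is positive, and let $\theta_i=\bar\zeta_i/Z$ for $i\in G$. These weights are deterministic and $\|\theta\|=1$. Sum \eqref{eq:small} over $k$, using $v_{k,i}\le1$ and $\sum_k\sqrt{\E_0q_k}\le\sqrt K$. In every epoch this gives
\[
\E\sum_{i\in G}\theta_i\sum_kg_{k,i}\le K\delta\,\E\sum_{i\in G}\theta_i\zeta_i+20\tau\sqrt K .
\]
Now take the inner product of $\theta$ with $\zeta=f+\Gamma\sum_kg_{k,\cdot}+\Delta$, take expectations, and average over the epochs. Since $\|f\|\le h+1\le\Gamma$,
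\[
Z\le\Gamma+\Gamma K\delta Z+20\tau\sqrt K\,\Gamma+2\Gamma\sqrt{N/M}.
\]
We have $\Gamma K\delta=1/4$ and $M\ge N$, so $Z\le31\tau\sqrt K\,\Gamma$. By \eqref{eq:loss} with $\bar u_i=0$, the theorem holds with $C_2=342\tau^2\sqrt K\,\Gamma$, where $\Gamma=36H/\beta^2$. The bound on $L(G)$ follows from the Cauchy--Schwarz inequality. \qed

\section{Proof of Lemma~\ref{lem:charge} (Charges pay for cuts)}\label{app:charge}

\paragraph{The charge at a critical step.}
Let $t$ be critical and $k=k_t$. The requests of $[n_t+1]$ exceed $b_k([N])$, and each request is at most $1$. Hence
\[
\sum_{i\le\un_t}d_{k,i,t}\ge b_k([N])-1-\eta m_t/8 .
\]
Subtract the numbers $C_{k,i}^*\le b_{k,i}$ for $i\in[\un_t]\setminus U$. The shares that remain include those of $U$, and also those of the last $m_t$ arms. Their sum is therefore at least the average of $b_k(U)$ and $\eta m_t-1$. Since $\eta m_t\ge12$,
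\begin{equation}\label{eq:critical}
\sum_{i\le\un_t}\xi_{k,i,t}\ge\frac{b_k(U)}2+\frac{\eta m_t-1}{2}-1-\frac{\eta m_t}8\ge\frac{b_k(U)}2+\frac{\eta m_t}4 .
\end{equation}
By the choice of $n_t^\circ$, the sum of $\xi_{k,i,t}$ over $n_t^\circ<i\le\min\{n,\un_t\}$ is nonnegative for every $n$. If $n\ge\un_t$, this sum is at least the left side of \eqref{eq:critical}, because the minimal partial sum is at most $0$.

Fix $n\in[N]$, and let $\cT(n)$ be the set of critical steps with $n_t<n$. We have shown that
\begin{equation}\label{eq:g-lower}
\sum_{i\le n}\sum_kg_{k,i}\ge\frac1D\sum_{t\in\cT(n)}\Big(\frac{b_{k_t}(U)}2+\frac{\eta m_t}4\Big).
\end{equation}

\paragraph{Critical steps account for the large cuts.}
Let $\kappa=(1+\eta/8)^{-1/H}$. Then
\[
\frac1{1-\kappa}\le\frac H{1-\kappa^H}=H\Big(1+\frac8\eta\Big)\le\Lambda .
\]
Call a step $t\in\{-1,\dots,D-1\}$ \emph{large} if $t=-1$ or $m_t>\max\{h,N-n\}$. Assign each large $t$ to a maximizer $u$ of $\kappa^{t-u}m_u$ over $-1\le u\le t$. Then $m_t\le\kappa^{t-u}m_u$.

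We claim that $u=-1$ or $u\in\cT(n)$. Suppose that $u\ge0$. Then $m_u\ge m_t>\max\{h,N-n\}$. For $\max\{-1,u-H\}\le u'\le u$, maximality gives
\[
m_{u'}\le\kappa^{-(u-u')}m_u\le(1+\eta/8)m_u .
\]
The bound $m_{u'}\le(1+\eta/8)m_u$ also holds for $u-H\le u'<-1$, since there $m_{u'}=m_{-1}$. Thus $n_u-\un_u\le\eta m_u/8$, which proves the claim. Summing a geometric series for each $u$ yields
\[
\sum_{t\text{ large}}m_t\le\Lambda\Big(N+\sum_{u\in\cT(n)}m_u\Big).
\]
At a step that is not large, any cut arm in $[n]$ occupies one of the last $h$ positions. There are at most $D$ such steps, and $\Lambda N\le D$. Hence
\[
\sum_{i\le n}\zeta_i\le\sum_{i\le n}f_i+\frac\Lambda D\sum_{u\in\cT(n)}m_u .
\]
Since $\Lambda=\Gamma\eta/4$, combining this with \eqref{eq:g-lower} proves \eqref{eq:prefix}. For $n=N$, the set $\cT(n)$ contains every critical step. Keeping the terms $b_{k_t}(U)/2$ then proves \eqref{eq:total}. \qed

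\section{Proof of Lemma~\ref{lem:faithful} (Faithful arms)}\label{app:faithful}

Suspended arms have no charge, so we may assume that $G\cap U=\emptyset$. Let $Y_{i,t}=(S_{i,t},\widehat A_{i,t})$ and $\chi_{i,t}=\one\{i>n_t\}$. For $t\ge1$, the pairs $(Y_{i,t})_{i\in G}$ are independent given $\cF_{t-1}$, because $G$ is faithful and the ideal actions are sampled independently. If $\chi_{i,t-1}=0$, then $Y_{i,t}$ has conditional law $\bar P_i(Y_{i,t-1},\cdot)$, where
\[
\bar P_i\big((s,a),(s',a')\big)=\PP_i(s'\mid s,a)\,\bar\pi_i^*(a'\mid s').
\]

\paragraph{Projections.}
Fix $i\in G$. Let $\phi$ be $r_i$ or $c_{k,i}$, and let $\phi^*$ be $R_i^*$ or $C_{k,i}^*$ accordingly. Put $F_{i,\ell}=\bar P_i^\ell\phi-\phi^*$. These are the feature vectors of \cite{ZHW}, centered and extended to state-action pairs.

Let $\Xi_i$ be the matrix whose rows all equal $\mu_i^*$. The identity $P_i^{j+\tau}-\Xi_i=(P_i^j-\Xi_i)(P_i^\tau-\Xi_i)$ and Assumption~\ref{ass:mix} give $\|P_i^j(s,\cdot)-\mu_i^*\|_1\le2e^{-\lfloor j/\tau\rfloor}$. As $\phi$ takes values in $[0,1]$, we get $|F_{i,\ell}|\le e^{-\lfloor(\ell-1)/\tau\rfloor}$ for $\ell\ge1$. So, with $\gamma_\ell=e^{1-\ell/\tau}$, we have for all $\ell,j\ge0$
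\[
|F_{i,\ell}|\le\min\{1,\gamma_\ell\},\qquad
\sum_{\ell\ge j}\gamma_\ell\le5\tau e^{-j/\tau},\qquad
\sum_{\ell\ge0}\sqrt{\gamma_\ell}\le5\tau .
\]

For $u\ge1$, let $\omega_{i,u,\ell}=F_{i,\ell}(Y_{i,u})-\E[F_{i,\ell}(Y_{i,u})\mid\cF_{u-1}]$. The conditional mean here equals $F_{i,\ell+1}(Y_{i,u-1})$ if $\chi_{i,u-1}=0$, and it differs from this value by at most $2\gamma_\ell$ otherwise. Telescope back to the start of the epoch and use $\chi_{i,-1}=1$. For $j\ge0$ and $0\le t<D$ this gives
\begin{equation}\label{eq:telescope}
\Big|F_{i,j}(Y_{i,t})-\sum_{\ell=0}^{t-1}\omega_{i,t-\ell,j+\ell}\Big|\le2\sum_{\ell=0}^t\gamma_\ell\,\chi_{i,t-1-\ell}.
\end{equation}
The $\omega$'s have mean zero under $\E_0$. Averaging over $t$ therefore gives
\begin{equation}\label{eq:mean}
\frac1D\sum_{t=0}^{D-1}\big|\E_0F_{i,j}(Y_{i,t})\big|\le10\tau\,\E_0\zeta_i .
\end{equation}

\paragraph{Rewards.}
Take $\phi=r_i$ and $j=0$ in \eqref{eq:mean}. The actual and ideal rewards at step $t$ differ by at most $\chi_{i,t}$, so \eqref{eq:reward} follows.

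\paragraph{Charges.}
Take $\phi=c_{k,i}$, so that $\xi_{k,i,t}=F_{i,0}(Y_{i,t})$. Since $F_{i,\ell}\ge-C_{k,i}^*$, we have
\[
F_{i,\ell}^2\le\gamma_\ell|F_{i,\ell}|\le\gamma_\ell\min\{1,\ F_{i,\ell}+2C_{k,i}^*\}.
\]
Also $\E_0\,\omega_{i,u,\ell}^2\le\E_0F_{i,\ell}(Y_{i,u})^2$. By \eqref{eq:mean}, it follows that $\frac1D\sum_{u=1}^{D-1}\E_0\,\omega_{i,u,\ell}^2\le\gamma_\ell v_{k,i}$. Define
\[
\Omega_{u,\ell}=\max_{n\le N}\Big|\sum_{i\in G,\ i\le n}\theta_i\,\omega_{i,u,\ell}\Big| .
\]
Given $\cF_{u-1}$, the order and the weights are fixed, and the summands are independent and centered. Doob's $L^2$ inequality yields
\begin{equation}\label{eq:doob}
\frac1D\sum_{u=1}^{D-1}\E_0\,\Omega_{u,\ell}^2\le4\gamma_\ell\sum_{i\in G}\theta_i^2v_{k,i}.
\end{equation}

If arm $i$ is charged at step $t$, then $i\le\un_t$, so $\chi_{i,t-1-\ell}=0$ for $\ell<H$. The error term in \eqref{eq:telescope} therefore contributes at most
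\[
2\zeta_i\sum_{\ell\ge H}\gamma_\ell\le10\tau e^{-H/\tau}\zeta_i\le\delta\zeta_i
\]
to $g_{k,i}$. The charged arms form an interval, and a sum over an interval is a difference of two partial sums. So, on every sample path,
\[
\sum_{i\in G}\theta_i(g_{k,i}-\delta\zeta_i)\le2\sum_{\ell\ge0}\frac1D\sum_{t=\ell+1}^{D-1}\one\{t\in\cT_k\}\,\Omega_{t-\ell,\ell}.
\]
For each $\ell$, apply the Cauchy--Schwarz inequality jointly over $t$ and the randomness, and then use \eqref{eq:doob}. This needs no independence between $\cT_k$ and $\Omega$. The expectation of the right side is at most
\[
4\sum_{\ell\ge0}\sqrt{\gamma_\ell}\,\Big(\E_0[q_k]\sum_{i\in G}\theta_i^2v_{k,i}\Big)^{1/2},
\]
which proves \eqref{eq:small}. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:memory}}

For a set $G$ of size $N-B$, consider the following environment. At each step, the arms in $G$ toss independent fair coins, and the other $B$ arms share one further fair coin. Then $G$ is faithful, and so is every single arm. The loss of $G$ at a step is the expected number of its arms that are in state $1$ and are not activated.

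Choose $G$ uniformly at random and fix a step. Let $X$ be the number of arms of $G$ in state $1$. With probability at least $1/4$, the shared coin is $1$ and $X\ge(N-B)/2$. On this event, at least $B+X-N/2\ge B/2$ arms in state $1$ are not activated.

Condition on the shared coin being $1$ and on the current states. Then $[N]\setminus G$ is a uniform $B$-subset of the $B+X$ arms in state $1$. It is independent of the actions, because the policy is memoryless. So each unactivated arm in state $1$ lies in $G$ with probability $X/(B+X)$, which is at least $1/3$ on the event above.

The loss averaged over $G$ is thus at least $\frac14\cdot\frac B2\cdot\frac13$ at every step. There are finitely many sets $G$, so one of them has $L(G)\ge B/24$. \qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}

Split the arms into $N/n$ blocks of size $n$. At each step, toss $n$ independent fair coins and give the $j$th coin to the $j$th arm of every block. Each block is faithful. If $X$ coins show $1$, then at least $(N/n)(X-n/2)^+$ arms in state $1$ are not activated. Hence some block $G$ has $L(G)\ge\E(X-n/2)^+=\E|V|/4$, where $V=2X-n$. H\"older's inequality gives $\E|V|\ge(\E V^2)^{3/2}/(\E V^4)^{1/2}\ge\sqrt{n/3}$, and $4\sqrt3<7$. \qed

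\subsection{Proof of Proposition~\ref{prop:share}}

\paragraph{The instance.}
Write $N=2mn$, and put $p=1/(2n)$, $R=1/(1+p)$ and $C=pR/2$. The states are \emph{good}, \emph{worn} and \emph{broken}, and $\mathbb A=\{0,1\}$. There are $mn$ light arms and $mn$ heavy arms.

A good light arm earns $1$ and has no cost. It becomes worn with probability $p$ and otherwise stays good. In the other two states a light arm earns nothing. There, action $1$ makes it good, at cost $1/2$ if it is worn and cost $1$ if it is broken, while action $0$ sends it to the broken state. A heavy arm always moves to the good state. It earns $1$ at cost $1-C$ under action $1$, and it earns nothing under action $0$.

The largest average reward of a light arm is $R$. It is attained, at average cost $C$, by repairing the arm whenever it is worn. The budget $N/2=mnC+mn(1-C)$ lets every arm reach its maximum in the LP. Under $\bar\pi_i^*$, every state leads to the good state with probability at least $1/2$, so Assumption~\ref{ass:mix} holds with $\tau=3$.

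\paragraph{The environment.}
All arms start in the good state. Split the light arms into $m$ blocks of size $n$. At each step, draw $n$ independent shocks, each occurring with probability $p$. The $j$th arm of each block, if it is good, becomes worn exactly when the $j$th shock occurs. All other transitions are deterministic and follow the model. Each block is faithful, and so is the set of heavy arms.

\paragraph{The bound.}
Fix a policy, and pass to a sequence of horizons along which all the expected time averages below converge. Let $\rho$ be the average number of good light arms. Let $\lambda$ be the average number of heavy arms that take action $0$, so that the heavy set loses at least $\lambda$.

At each step, the light arms can spend at most $mnC$ plus the number of heavy arms that take action $0$. Their average spending is thus at most $mnC+\lambda$. Worn arms exist only right after a shock, which has probability at most $np=1/2$. So the average spending on worn arms is at most $mnC/2+\lambda$.

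The number of repairs equals the spending on all light arms plus the spending on worn arms. Repairs occur at rate $p\rho$, because at most $mn$ arms await repair at any time. Hence $p\rho\le\frac32mnC+2\lambda$, that is, $\rho\le\frac34mnR+4n\lambda$. Since $R\ge2/3$, the average loss of a block is
\[
nR-\frac\rho m\ge\frac n6-\frac{4n\lambda}m .
\]
Either $\lambda\ge m/48=N/(96n)$, or some block loses at least $n/12$. \qed

\end{document}
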